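# Branching splitting with logarithmic memory for rare event analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many states of a simulator the splitting method must keep in memory. With $M$ thresholds, depth-first branching keeps up to $M$. We show that every branching scheme with bounded splitting numbers, on any model, can be run with a number of stored states logarithmic in its cost, at the price of a polynomial increase of that cost. For near-critical schemes on models where the entrance state has a bounded influence, polylogarithmic memory entails no asymptotic loss of accuracy.

We also determine the optimal order of memory for algorithms that can copy states but cannot inspect or replay them. On models with transition probabilities bounded below and polynomial imbalance, order $\log M$ states are necessary and sufficient for a polynomial cost. With a fixed number $s$ of states, the optimal cost on these models is $\exp(M^{1/s+o(1)})$.

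## 1. Introduction

The probabilities that arise in the assessment of major risks are too small for direct simulation. The splitting method [8] approaches such an event $L$ through nested events

$$L=L_{M+1}\subset L_M\subset\cdots\subset L_1,$$

so that $p=\mathbb P(L)=P_1\cdots P_{M+1}$, where $P_1=\mathbb P(L_1)$ and $P_i=\mathbb P(L_i\mid L_{i-1})$. A particle that reaches a threshold is copied, and the copies are continued. If the $P_i$ stay in a compact subinterval of $(0,1)$, then $M$ is of order $\log(1/p)$.

The copies may interact, as in [1] and [2], or evolve independently, as in the branching splitting model. Lagnoux [9] optimized the branching model for a given cost when the chance of passing a threshold does not depend on how the previous one was entered. The optimum is a critical Galton–Watson process, whose cost at fixed relative error is of order $M^2$. Lagnoux-Renaudie [11] showed how to learn the splitting numbers in a first phase, and closed by asking for an analysis of multidimensional and non-Markovian models. Variance formulae for multidimensional models were obtained in [10].

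These models raise a question that the setting of [11] hides. There, all the particles at one level are equivalent, and one stored state is enough. In general they are different, and each may be a complete configuration of a large system. A depth-first traversal of the branching tree keeps up to $M$ of them [4], [12]. An interacting algorithm keeps a population of size $n$, and its variance bounds grow like $\exp(cM/n)$ [2]. In both cases the memory is essentially proportional to $\log(1/p)$.

We show that exponentially less memory suffices. Our algorithm discards pending states at random and gives the survivors more trials. The results are as follows.

- Take any model and any branching scheme with bounded splitting numbers, and let $W$ be the product of its mean cost and its relative second moment. Relative error $\varepsilon$ can be reached with $O(\log(2W/\varepsilon^2))$ stored states at cost $O((W/\varepsilon^2)^{2+\delta})$, for any fixed $\delta>0$ (Corollary 4.1). No mixing or regularity is assumed.
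- Suppose that the $P_i$ lie in a compact subinterval of $(0,1)$, that the scheme is near-critical, and that no entrance state is more than a constant times as promising as the average one. Then any memory of larger order than $\log^2(MN)$, where $N$ is the number of runs, preserves both the cost and the asymptotic mean square error (Corollary 4.2).
- Consider models whose $P_i$ are unknown but bounded below, and whose imbalance in the sense of [1] is polynomial in $M$. For algorithms that observe only the success or failure of their trials, order $\log M$ stored states are necessary and sufficient for a polynomial cost. For $s=o(\log M/\log\log M)$ states the optimal cost is $\exp(M^{(1+o(1))/s})$ (Theorem 4.2).

Logarithmic checkpointing is classical for deterministic computations [3], [6], where a forgotten state can be recomputed. Jun and Bouchard-Côté [7] likewise save memory in particle methods by replaying random seeds. Here nothing is replayed, so a forgotten state is lost for good. Our lower bounds do not apply when replay or inspection of states is possible.

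The algorithm combines Russian roulette [8], a probabilistic counter [13] and the geometric thinning of skip lists [16]. The new ingredient is a counting inequality, valid on every branching tree, which shows that repeated roulettes cannot concentrate the estimator on a few states. The lower bound is a random analogue of pebbling arguments [15], and the algorithm for very small memory is a form of nested sampling in the spirit of [14]. Golowich et al. [5] give a lower bound on the population of particle filters without look-ahead; our bound allows arbitrary look-ahead and backtracking.

Section 2 fixes the model and describes the algorithm, and Section 3 contains the tools for its analysis. Section 4 gives its cost and variance and derives the optimal memory. Section 5 studies the example that yields the lower bounds. Section 6 lists some remaining questions. The longer proofs are in the appendices.

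## 2. Previous results and general settings

### 2.1. The branching splitting model

The *state* of a particle entering $L_i$ contains everything needed to continue its simulation, if necessary its whole past. State spaces are arbitrary, so non-Markovian models are included. The initial state $x_0$ is at level $0$.

A *trial* from a state at level $i\le M$ either fails or returns a state at level $i+1$. It costs one unit and, given its starting state, is independent of all earlier trials.

Put $p_0=1$ and $p_i=\mathbb P(L_i)$. Let $\mu_i$ be the law of the entrance state in $L_i$ given $L_i$, and let $h_{i,j}(x)$ be the probability of reaching $L_j$ from a state $x$ at level $i$. Thus $\mu_i(h_{i,j})=p_j/p_i$. The *imbalance* of Aldous and Vazirani [1] is

$$\kappa=\max_{0\le i<j\le M+1}\frac{\mu_i(h_{i,j}^2)}{(p_j/p_i)^2}\ \ge 1 .$$

The setting of [11] corresponds to $\kappa=1$.

A *branching scheme* assigns a splitting number $R(x)\in\{1,\dots,\bar R\}$ to each state at levels $1,\dots,M$. A *run* starts with one trial from $x_0$, and each state $x$ reached at these levels launches $R(x)$ trials. An arrival in $L$ scores the inverse of the product of the splitting numbers of its ancestors; we include this product in the state. The total score $Z$ satisfies $\mathbb EZ=p$.

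Call $x$ a *splitting point* if $R(x)\ge2$. We use the following notation:

- $C_1$ is the mean number of trials in a run;
- $m$ is the mean measure of the splitting points in a run, whose total mass is at most $C_1$;
- $H(x)$ is the mean score of one trial from $x$ together with its progeny;
- $S$ is the mean sum of the squared scores of the arrivals.

Grouping pairs of arrivals by their last common ancestor gives

$$\mathbb EZ^2=S+\int R(R-1)H^2\,dm. \tag{2.1}$$

Set $W=C_1\,\mathbb EZ^2/p^2$. With unrestricted memory, averaging independent runs gives relative root mean square error $\varepsilon\le1$ at cost $O(W/\varepsilon^2)$.

Suppose that $R$ equals a constant $R_i$ at level $i$, and put $r_0=1$ and $r_i=R_1\cdots R_i$. Then $H=h_{i,M+1}/r_i$ at level $i$, and

$$C_1=\sum_{i=0}^M r_ip_i,\qquad \frac{\mathbb EZ^2}{p^2}=\frac1{r_Mp}+\sum_{i=1}^M\Big(\frac1{r_{i-1}}-\frac1{r_i}\Big)\frac1{p_i}\,\frac{\mu_i(h_{i,M+1}^2)}{(p/p_i)^2}. \tag{2.2}$$

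For $\kappa=1$ these are the formulae of [9].

### 2.2. Settings

**2.2.1. The memory constraint.** An *$s$-cell algorithm* has $s$ cells, each able to hold one state, and has permanent access to $x_0$. It may copy or erase cells. It may run a trial from $x_0$ or from a stored state, which is left intact. A state returned by a trial is lost unless it is written at once in a cell.

Ordinary memory, computation and random numbers are free. The algorithm is *blind* if all it learns from a trial is whether it succeeded.

**2.2.2. The register algorithm.** Fix a branching scheme, an integer $s\ge1$ and a real $k\ge1$, and put

$$\lambda=1+\frac1k .$$

There are $s$ registers, numbered $0,\dots,s-1$. Each holds at most one *entry*, which is a splitting point together with an integer counter. A run starts with one trial from $x_0$ and obeys three rules.

1. **Insertion.** When a trial returns a splitting point $y$, the entry $(y,R(y))$ is inserted in register $0$. An entry inserted in an occupied register $j$ *displaces* the occupant. The displaced entry is inserted in register $j+1$ with probability $1/\lambda$, and is discarded otherwise. An entry sent to register $s$ is lost.
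2. **Continuation.** When a trial returns a state with $R=1$, the next trial starts from that state.
3. **Service.** After an insertion, a failure or an arrival in $L$, the next trial is launched by the entry in the lowest occupied register, say $j$. With probability $\lambda^{-j}$ its counter decreases by one, and the entry is removed if the counter reaches $0$. If all registers are empty, the run ends.

Arrivals are scored exactly as in Section 2.1, and $\widetilde Z$ denotes the total score. The algorithm uses $s+1$ cells. It is blind when $R$ depends only on the level.

**Remark 2.1.** An entry in register $j$ has survived $j$ roulettes, and each unit of its counter is worth $\lambda^j$ trials on average. The difficulty is that these extra trials may cause further displacements. We must show that this feedback dies out, although nothing is assumed about the model.

## 3. Mathematical tools

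We analyse an *extended algorithm*, which has one more register, numbered $s$. This register holds any number of entries, displaces none of them, and serves the youngest first. The two algorithms coincide until the register algorithm stops. Hence the extended score $\overline Z$ satisfies $\widetilde Z\le\overline Z$.

The *excursion* of a trial consists of that trial and all the trials and entries descending from it. Its *height* is the highest register visited by its entries, or $-1$ if it has none.

Insertion keeps the entries ordered by age, with the youngest in the lowest register. An excursion is therefore completed before any older entry is served. Moreover, an insertion succeeds whatever the register contains. So older entries have no effect on an excursion, whose law depends only on its starting state.

It follows that the life of an entry with state $x$ is driven by independent and identically distributed excursions, of heights $\sigma_1,\sigma_2,\dots$, and by independent coins. Suppose that its $t$th trial is launched from register $j_t$ and leaves the counter at $n_t$. If $n_t>0$, the entry is displaced in turn from registers $j_t,\dots,\min(\sigma_t,s-1)$, unless it is discarded on the way. This list is empty if $j_t>\min(\sigma_t,s-1)$.

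Let $\tau$ be the number of trials that the entry launches; sums over $t$ run from $1$ to $\tau$. Define

$$f_j(x)=\lambda^j\,\mathbb P(\text{the entry visits register }j),\qquad \pi_j(x)=\mathbb P(\sigma_1\ge j),\qquad \Delta_j=\sum_{i=1}^j(\lambda^i-\lambda^{i-1})f_i .$$

Reaching register $j$ requires $j$ favourable coins. Thus $f_0=1$, $f_j\le1$ and $\Delta_s\le\lambda^s-1$.

**Lemma 3.1.** *An entry with state $x$ and $R=R(x)$ satisfies $\mathbb E\tau=R$ and*

$$f_j\le\mathbb E\,\#\{t:j_t\ge j\}\le(R-1)f_j,\qquad 1\le j\le s, \tag{3.1}$$

$$f_{j+1}\le R(1+\Delta_j)\pi_j,\qquad 0\le j<s, \tag{3.2}$$

$$2\,\mathbb E\sum_t n_t\lambda^{j_t}\le R(R-1)(1+4\Delta_s). \tag{3.3}$$

*The quantities $C_1$, $m$, $H$ and $S$ are the same for the extended algorithm as for the original scheme.*

*Proof.* Given in Appendix A.

The next lemma is the central estimate. Put

$$\eta=\frac{\bar R}{k}\Big(\frac sk+2\log(s+1)\Big). \tag{3.4}$$

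**Lemma 3.2.** *For every model and every scheme with splitting numbers at most $\bar R$,*

$$\int f_s\,dm\le C_1e^{\eta}\lambda^{-s},\qquad \int\Delta_s\,dm\le C_1(e^\eta-1).$$

*Proof.* Given in Appendix B.

## 4. Optimal memory

### 4.1. Bounds for the cost and the variance

**Theorem 4.1.** *For every model and every scheme with splitting numbers at most $\bar R$, a run of the register algorithm has mean cost at most $C_1$, and*

$$0\le1-\frac{\mathbb E\widetilde Z}{p}\le\big(We^\eta\lambda^{-s}\big)^{1/2}, \tag{4.1}$$

$$\mathbb E\widetilde Z^2\le\min\Big\{4\lambda^s\,\mathbb EZ^2,\ \ \mathbb EZ^2+4\bar R^2\|H\|_\infty^2\,C_1(e^\eta-1)\Big\}. \tag{4.2}$$

*Proof.* Given in Appendix C.

Let $\widetilde P$ be the average of $N$ independent copies of $\widetilde Z$, computed one after another. Let $\widehat P$ be the average of $N$ independent copies of $Z$.

**Corollary 4.1.** *Let $\delta>0$. There is a constant $c=c(\delta,\bar R)$ with the following property. For every model, every scheme with splitting numbers at most $\bar R$ and every $\varepsilon\in(0,1]$, one can choose $k$, $N$ and*

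$$s\le c\log(2W/\varepsilon^2)$$

*so that $\mathbb E(\widetilde P-p)^2\le\varepsilon^2p^2$, at mean cost at most $c(W/\varepsilon^2)^{2+\delta}$.*

*Proof.* Since $\log(s+1)\le\log k+s/k$, we have $\eta\le3\bar Rs/k^2+2\bar R(\log k)/k$. Choose $k$ so large that

$$\frac{3\bar R}{k^2}\le\frac{\delta}{1+\delta}\log\lambda .$$

By (4.1), the squared relative bias is at most $cW\lambda^{-s/(1+\delta)}$. Take the least $s\ge1$ that makes this at most $\varepsilon^2/2$. Then $\lambda^s\le c(W/\varepsilon^2)^{1+\delta}$, after enlarging $c$.

Now take $N=\lceil8\lambda^s\,\mathbb EZ^2/(p\varepsilon)^2\rceil$. By (4.2), the relative variance of $\widetilde P$ is at most $\varepsilon^2/2$. The mean cost is at most $NC_1\le9\lambda^sW/\varepsilon^2$. ∎

The proof remains valid when $C_1$ and $\mathbb EZ^2/p^2$ are replaced by upper bounds, and $W$ by their product.

For near-critical schemes and entrance states of bounded influence, the polynomial loss can be removed.

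**Corollary 4.2.** *Suppose that $M\ge3$, that all $P_i$ lie in $[a,b]\subset(0,1)$, that $R$ depends only on the level, and that*

$$K^{-1}\le r_ip_i\le K,\qquad h_{i,M+1}\le Kp/p_i,\qquad 1\le i\le M .$$

*Take $k\ge\log(MN)$ and $s=\lceil4k\log(MN)\rceil$. Then the mean cost of $\widetilde P$ is at most that of $\widehat P$, and*

$$\mathbb E(\widetilde P-p)^2\le\Big(1+c\,\frac{\log(kMN)}{k}+\frac cM\Big)\operatorname{var}(\widehat P),$$

*where $c$ depends only on $a$, $b$ and $K$.*

*Proof.* The hypotheses give $R_i\le K^2/a$, $H\le K^2p$ and $C_1\le K(M+1)$. By (2.2), $\mathbb EZ^2\le cMp^2$, so $W\le cM^2$. Jensen's inequality in (2.2) also gives

$$\frac{\operatorname{var}(Z)}{p^2}\ge\sum_{i=0}^M\frac1{r_i}\Big(\frac1{p_{i+1}}-\frac1{p_i}\Big)\ge\frac{(M+1)(1-b)}{Kb}. \tag{4.3}$$

We have $\eta\le c\log(kMN)/k$, which is bounded, and $\lambda^{-s}\le e^{-s/(2k)}\le(MN)^{-2}$. By (4.1), the squared bias is at most $cp^2/N^2$. By (4.2),

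$$\operatorname{var}(\widetilde Z)\le\operatorname{var}(Z)+cM\eta p^2+p^2.$$

Divide this by $N$, add the squared bias, and use (4.3). ∎

The factor tends to $1$ when $M\to\infty$ and $k/\log(MN)\to\infty$. No forgetting of the entrance state is required.

### 4.2. Optimization of the memory

We now treat the $P_i$ as unknown. Let $\mathcal M(a,\bar\kappa)$ be the class of models with $M\ge2$ thresholds, all $P_i\ge a$, and $\kappa\le\bar\kappa$. Algorithms are given $M$, $a$ and $\bar\kappa$. In the next two propositions, $c$ depends only on $a$.

The first is a two-step algorithm, in which the learning phase also respects the memory constraint.

**Proposition 4.1.** *For $\varepsilon\in(0,1]$, there is a blind algorithm with at most $c\log(M\bar\kappa/\varepsilon)$ cells and cost at most $(M\bar\kappa/\varepsilon)^c$ that, on every model in $\mathcal M(a,\bar\kappa)$, estimates $p$ within $\varepsilon p$ with probability at least $3/4$.*

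*Proof.* Given in Appendix D.

**Proposition 4.2.** *For $1\le s\le M$, there is a blind $s$-cell algorithm with cost at most*

$$\exp\big(c\,s\,M^{1/s}\log(M\bar\kappa)\big)$$

*that, on every model in $\mathcal M(a,\bar\kappa)$, estimates $p$ within $p/4$ with probability at least $3/4$.*

*Proof.* Given in Appendix E.

Fix $a\in(0,1/4]$ and $A>0$. Consider the blind $s$-cell algorithms that estimate $p$ within $p/4$, with probability at least $3/4$, on every model in $\mathcal M(a,M^A)$. Let $C^*(M,s)$ be the infimum of their worst-case mean costs on this class.

**Theorem 4.2.** *With this definition, the following hold.*

1. *There is $c=c(a,A)$ such that $C^*(M,s)\le M^c$ whenever $s\ge c\log M$.*
2. *If $1\le s=o(\log M)$ as $M\to\infty$, then $\log C^*(M,s)/\log M\to\infty$.*
3. *If $1\le s=o(\log M/\log\log M)$ as $M\to\infty$, then $\log C^*(M,s)=M^{(1+o(1))/s}$.*

*Proof.* Part 1 follows from Proposition 4.1. For the lower bounds we apply Proposition 5.1 below with $\beta=1/2$. In both applications $D=o(\log M)$, so the models have imbalance at most $2^D\le M^A$ for large $M$.

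For part 2, take $D=2s+1$ and $\ell=\lfloor(M/4)^{1/(2s)}\rfloor$. This gives

$$\log_2C^*(M,s)\ge(\ell-2)(s+1).$$

Put $x=(\log M)/(2s)$, which tends to infinity. The right-hand side divided by $\log M$ is at least a constant times $e^x/x$.

For part 3, take $D=s+1$ and $\ell=\lfloor(M/4)^{1/s}\rfloor$, so that $\log_2C^*(M,s)\ge\ell-s-1$. Proposition 4.2 gives $\log C^*(M,s)=O(sM^{1/s}\log M)$. In this range both $s$ and $\log M$ are $M^{o(1/s)}$, so the two bounds agree. ∎

### 4.3. Guidelines for use

An existing depth-first code needs two changes: the displacement rule and the random decrement of the counter. The scores are unchanged, and no table of seeds is kept.

Corollary 4.1 uses a constant $k$. Under the hypotheses of Corollary 4.2, a large multiple of $\log(MN)$ makes the loss of accuracy small.

The only source of bias is the loss of an entry sent to register $s$, and this event is observed. If it does not occur, the output equals that of the extended algorithm, which is unbiased. By Lemma 3.2, its probability in one run is at most $C_1e^\eta\lambda^{-2s}$.

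## 5. A nested model

### 5.1. Description

Fix integers $\ell\ge2$ and $D\ge1$ with $4\ell^{D-1}\le M$, and fix $\beta\in(0,1/2]$. Define words of brackets by

$$B_1=[\,],\qquad B_{d+1}=[\,\underbrace{B_d\cdots B_d}_{\ell\text{ copies}}\,].$$

The word $B_D$ has at most $4\ell^{D-1}$ symbols. We assign one transition between consecutive levels to each symbol, in order. A state carries a stack of bits.

- At an opening bracket, a trial succeeds with probability $1/2$. It then pushes a fresh bit, which is *bad* with probability $\beta$ and *good* otherwise.
- At a closing bracket, the top bit is popped. The trial fails if the bit is bad. It succeeds with probability $1/(2(1-\beta))$ if the bit is good.

The remaining transitions up to level $M$ are fair coin tosses. The last one, into $L$, succeeds with probability $\theta\in\{1/4,1/2\}$.

A bit has no effect before its closing bracket. Hence $P_i=1/2$ for $i\le M$, and a single trajectory looks exactly like one from the model of [11]. At most $D$ bits are on the stack at any level, so

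$$h_{i,j}\le(1-\beta)^{-D}p_j/p_i,\qquad\kappa\le(1-\beta)^{-D}.$$

### 5.2. Lower bound on the cost

**Proposition 5.1.** *Suppose that a blind $s$-cell algorithm estimates $p$ within $p/4$, with probability at least $3/4$, for both values of $\theta$. Then its mean cost in either model is at least*

$$2^{-D}(1-\beta)^{-\ell(D-s)}.$$

*Proof.* The two models can be coupled until the last transition is first tried, and the two intervals of acceptable answers are disjoint. So the last transition is tried with probability at least $1/2$. Fix either model, and let $C$ be the mean cost, which we may assume finite.

A *$d$-opening* is a successful trial across the opening bracket of a copy of $B_d$. Its *family* consists of the state it returns and all descendants of that state which have not crossed the matching closing bracket.

An opening is *tested* when a trial across that closing bracket is first run from a member of its family. Its *width* is the largest number of cells that simultaneously hold members of its family up to that time. As the algorithm is blind, we may draw the bit of an opening at the moment of its test, independently of the past.

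Let $N_d(w)$ be the number of tested $d$-openings of width at most $w$. Then $N_d(0)=0$ and $\mathbb EN_1(w)\le C$. With $\rho=(1-\beta)^\ell$, we claim that

$$\mathbb EN_{d+1}(w)\le\mathbb EN_d(w-1)+\rho\,\mathbb EN_d(w),\qquad w\ge1,\ d<D. \tag{5.1}$$

Let $e$ be a $(d+1)$-opening counted by $N_{d+1}(w)$. Its *children* are the $d$-openings launched from its family, and each $d$-opening has only one parent. At least $\ell$ children are tested before $e$ is. The first $\ell$ to be tested all have width at most $w$, because their families are contained in that of $e$. There are two cases.

*One of these children has width at most $w-1$.* Charge $e$ to that child. This case accounts for at most $N_d(w-1)$ openings $e$.

*All of them have width $w$.* Consider any one of them. At some time before the test of $e$, its family occupied $w$ cells, and these were then all the cells occupied by the family of $e$. New members of the family of $e$ can only be produced from stored members. So the state from which $e$ is eventually tested descends from this child and has crossed its closing bracket. The bit of this child is therefore good, and the same holds for all $\ell$ children.

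To count the second case, enumerate the $(d+1)$-openings in order of creation. Let $G_e$ be the event that some child of $e$ is tested and that the first one tested has width at most $w$. This event is determined before the bit of any child of $e$ is drawn. Given $G_e$, the probability that $\ell$ children are tested and that the first $\ell$ are all good is at most $\rho$. Since $\sum_e\mathbf 1_{G_e}\le N_d(w)$, we obtain (5.1).

Induction on $d$ now gives

$$\mathbb EN_d(w)\le C\,2^{d-1}\rho^{\,d-w}.$$

Trying the last transition requires the test of a $D$-opening, whose width is at most $s$. Hence $1/2\le C\,2^{D-1}\rho^{D-s}$. ∎

**Remark 5.1.** Take $D=2s+1$, $\beta=1/(2D)$ and $\ell=\lfloor(M/4)^{1/(2s)}\rfloor$. With $R_i=2$, the models satisfy the hypotheses of Corollary 4.2 with $K=2$, and the lower bound is at least $2^{-D}e^{\ell/4}$. So even with imbalance at most $2$, a blind algorithm with $s\le\log M/(3\log\log M)$ cells has superpolynomial cost.

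## 6. Conclusion

Any branching scheme with bounded splitting numbers can be run in memory logarithmic in its cost, with a polynomial overhead. For blind algorithms on models with transition probabilities bounded below and polynomial imbalance, order $\log M$ is the optimal memory for polynomial cost. When the $P_i$ are also bounded away from $1$, this is order $\log\log(1/p)$.

Several points remain open. We do not know whether the exponent $2+\delta$ in Corollary 4.1 can be lowered, or whether the squared logarithm in Corollary 4.2 is necessary. For bounded imbalance, our bounds place the critical memory between $\log M/\log\log M$ and $\log M$. Finally, we have not optimized the cost of the learning phase, and we have not tested the algorithm numerically.

## Appendix A. Proof of Lemma 3.1

Follow one entry. At each trial, reveal first the decrement coin, then the whole excursion, and then the roulette coins one at a time. Consider

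$$Y=(\text{number of trials launched so far})+(\text{counter})\times\lambda^{\text{register}},$$

where the second term is $0$ once the entry is gone.

A launch from register $j$ adds $1$ to $Y$, and subtracts $\lambda^j$ with probability $\lambda^{-j}$. A displacement multiplies the second term by $\lambda$ with probability $1/\lambda$, and cancels it otherwise. So $Y$ is a martingale with bounded increments.

There are at most $s$ displacements, and each launch decrements the counter with probability at least $\lambda^{-s}$. The lifetime therefore has finite mean, and optional stopping applies. At any stage,

$$\mathbb E(\text{number of trials still to be launched}\mid\text{past})=(\text{counter})\times\lambda^{\text{register}}. \tag{A.1}$$

At creation, (A.1) gives $\mathbb E\tau=R$. On arrival in a register $j\ge1$ the counter lies between $1$ and $R-1$, which gives (3.1).

The event $\{\tau\ge t\}$ is independent of the $t$th excursion. Wald's identity and backward induction on the level thus show that every nonnegative sum over trials, of a function of their starting states and outcomes, has the same mean as in the original scheme. This proves the assertion on $C_1$, $m$, $H$ and $S$.

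Since $\lambda^{j_t\wedge j}-1=\sum_{i=1}^j(\lambda^i-\lambda^{i-1})\mathbf 1_{\{j_t\ge i\}}$, (3.1) gives

$$\mathbb E\sum_t(\lambda^{j_t\wedge j}-1)\le(R-1)\Delta_j. \tag{A.2}$$

To enter register $j+1$ during its $t$th excursion, the entry needs $j_t\le j$, $\sigma_t\ge j$, and $j+1-j_t$ favourable coins. Hence

$$\lambda^{-j-1}f_{j+1}\le\pi_j\,\mathbb E\sum_t\mathbf 1_{\{j_t\le j\}}\lambda^{j_t-j-1}\le\pi_j\lambda^{-j-1}\big(R+(R-1)\Delta_j\big).$$

This proves (3.2).

Finally, let $\xi_t$ indicate that the $t$th launch decrements the counter. Then $\sum_t\xi_tn_t\le R(R-1)/2$ and $n_t\le R-1$. As $\lambda^{j_t}-\xi_t\ge0$,

$$\sum_tn_t\lambda^{j_t}\le\frac{R(R-1)}2+(R-1)\sum_t(\lambda^{j_t}-\xi_t).$$

Before the coin is tossed, $\lambda^{j_t}-\xi_t$ has conditional mean $\lambda^{j_t}-\lambda^{-j_t}\le2(\lambda^{j_t}-1)$. Applying (A.2) with $j=s$ gives (3.3). ∎

## Appendix B. Proof of Lemma 3.2

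Put

$$F_j=\int f_j\,dm,\qquad T_j=\int(1+\Delta_j)\,dm=F_0+\sum_{i=1}^j(\lambda^i-\lambda^{i-1})F_i .$$

We have $F_0\le C_1$, and we may assume that $F_0>0$.

**Step 1: a counting inequality.** Fix $0\le j<s$. Call an entry *high* if it visits register $j$ at some time. By Wald's identity, applied level by level, the mean number of high entries in an extended run is $\lambda^{-j}F_j$. Call a trial *marked* if it is launched by a high entry and its excursion contains a high entry.

Map each marked trial to the first-created high entry $e$ in its excursion. No ancestor of $e$ within that excursion is high, because ancestors are created earlier. So the marked trial is the one on the ancestral line of $e$ that was launched by the nearest high ancestor of $e$. The map is therefore injective, and there are at most as many marked trials as high entries.

Now consider an entry with state $x$. It is displaced from register $j$ with probability $\lambda^{-j}f_{j+1}(x)$, and the trial during whose excursion this happens is marked.

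In addition, each trial that it launches from a register above $j$ is marked with conditional probability $\pi_j(x)$. These trials are different from the preceding one, and by (3.1) their mean number is at least $f_{j+1}(x)$. Integrating with respect to $m$ gives

$$F_{j+1}+\lambda^j\int f_{j+1}\pi_j\,dm\le F_j .$$

By (3.2) and the Cauchy–Schwarz inequality,

$$F_{j+1}^2\le\Big(\int\sqrt{f_{j+1}\pi_j\,\bar R(1+\Delta_j)}\,dm\Big)^2\le\bar R\,T_j\int f_{j+1}\pi_j\,dm .$$

We obtain an inequality in which the model no longer appears:

$$F_{j+1}+\frac{\lambda^jF_{j+1}^2}{\bar R\,T_j}\le F_j,\qquad 0\le j<s. \tag{B.1}$$

**Step 2: solving the recursion.** For $1\le j\le s$, put $z_j=\lambda^{j-1}F_j/(\bar R\,T_{j-1})$. Then

$$T_j=T_{j-1}\Big(1+\frac{\bar Rz_j}k\Big).$$

Multiply (B.1) by $\lambda^j/(\bar RT_j)$ and use $T_j\ge T_{j-1}$. This gives $z_1\le1$ and

$$z_{j+1}+z_{j+1}^2\le\lambda z_j,\qquad1\le j<s .$$

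Let $y_j=2/(j+1)$. Since $y_{j+1}+y_{j+1}^2\ge y_j$ and $2y_{j+1}\ge y_j$,

$$\Big(\frac1k+y_{j+1}\Big)+\Big(\frac1k+y_{j+1}\Big)^2\ge\lambda\Big(\frac1k+y_j\Big).$$

The function $z\mapsto z+z^2$ is increasing on $[0,\infty)$, so $z_j\le1/k+y_j$ by induction. Hence

$$T_s\le F_0\exp\Big(\frac{\bar R}k\sum_{j=1}^sz_j\Big)\le F_0e^\eta .$$

This bounds $\int\Delta_s\,dm=T_s-F_0$. By (B.1) the sequence $(F_j)$ is nonincreasing, so $\lambda^sF_s\le T_s$, which gives the other bound. ∎

## Appendix C. Proof of Theorem 4.1

By Lemma 3.1, the extended algorithm has mean cost $C_1$, and $\mathbb E\overline Z=p$. The register algorithm performs a subset of its trials. This proves the cost bound and the first inequality in (4.1).

Every arrival missed by the register algorithm belongs to the excursion of a trial launched from register $s$. By (3.1), the Cauchy–Schwarz inequality, (2.1) and $f_s\le1$,

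$$p-\mathbb E\widetilde Z\le\int(R-1)f_sH\,dm\le\Big(\mathbb EZ^2\int f_s\,dm\Big)^{1/2}.$$

Lemma 3.2 now gives (4.1).

For the second moment, consider an entry with state $x$, and let $Z_t$ be the score of its $t$th excursion. Condition on that excursion and on everything preceding it. By (A.1) and Wald's identity, the later excursions of the entry have mean total score $H(x)n_t\lambda^{j_t}$.

The variable $Z_t$ has mean $H(x)$ and is independent of $(\mathbf 1_{\{\tau\ge t\}},n_t,j_t)$. Thus

$$2\,\mathbb E\sum_{t<u\le\tau}Z_tZ_u=2H(x)^2\,\mathbb E\sum_tn_t\lambda^{j_t}.$$

Group pairs of arrivals by their last common ancestor and apply (3.3):

$$\mathbb E\widetilde Z^2\le\mathbb E\overline Z^2\le S+\int R(R-1)H^2(1+4\Delta_s)\,dm .$$

The first bound in (4.2) follows from $\Delta_s\le\lambda^s-1$ and (2.1). The second follows from (2.1) and Lemma 3.2. ∎

## Appendix D. Proof of Proposition 4.1

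Put $\bar R=\lceil4/a\rceil$.

**Phase 1: learning.** For $j=1,\dots,M$, we choose $R_j$ so as to maintain

$$\tfrac12\le r_ip_i\le4,\qquad 0\le i\le j. \tag{D.1}$$

Suppose that these bounds hold for $i<j$, and regard $L_j$ as the target. Then $r_{i-1}p_i\ge a/2$ for $1\le i\le j$. So (2.2) gives

$$C_1\le4(M+1),\qquad\frac{\mathbb EZ^2}{p_j^2}\le\frac{2\bar\kappa(M+1)}a. \tag{D.2}$$

Apply Corollary 4.1 with $\delta=1$ and these upper bounds. We obtain an estimate $\hat p_j$ with relative root mean square error at most $1/(8\sqrt M)$. By Chebyshev's inequality, $\hat p_j\in[p_j/2,2p_j]$ except with probability $1/(16M)$. Set

$$R_j=\min\Big\{\bar R,\ \Big\lceil\frac1{r_{j-1}\hat p_j}\Big\rceil\Big\},$$

with $R_j=\bar R$ if $\hat p_j=0$.

If $\hat p_j\in[p_j/2,2p_j]$, the ceiling is at most $\bar R$. Hence $r_j\hat p_j\ge1$ and $r_jp_j\ge1/2$. For the upper bound in (D.1), there are two cases. If $R_j\ge2$, then $r_j\hat p_j<2$ and so $r_jp_j<4$. If $R_j=1$, then $r_jp_j\le r_{j-1}p_{j-1}\le4$.

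Thus (D.1) holds at all levels except with probability $1/16$.

**Phase 2: estimation.** The bounds (D.2) now hold for the target $L$. Apply Corollary 4.1 with accuracy $\varepsilon/4$. The error exceeds $\varepsilon p$ with conditional probability at most $1/16$.

Every step uses $O(\log(M\bar\kappa/\varepsilon))$ cells. The steps begun before any learning error have total mean cost at most a known number $B=(M\bar\kappa/\varepsilon)^{O(1)}$. Stop the algorithm if its cost is about to exceed $16B$. By Markov's inequality, this adds at most $1/16$ to the probability of error, for a total below $1/4$. ∎

## Appendix E. Proof of Proposition 4.2

Put

$$\ell=\lceil(M+1)^{1/s}\rceil,\qquad\delta=\frac a{32\,\bar\kappa s(M+1)} .$$

We estimate $p_1,\dots,p_{M+1}$ in turn. Let $\hat p_0=1$, and suppose that $\hat p_i\in[p_i/2,2p_i]$ for $i<j$. Set provisionally $\hat p_j=\hat p_{j-1}$, so that $a\hat p_j/2\le p_j\le2\hat p_j$.

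Organize the transitions from level $0$ to level $j$ into a tree of blocks. A block of depth $0$ is one transition. A block of depth $d\ge1$ consists of at most $\ell$ consecutive blocks of depth $d-1$. The whole interval is the only block of depth $s$.

For a block $I$ from level $i$ to level $i'$, define recursively

$$\Lambda_I=\prod_{J\prec I}n_J,\qquad u_I=\Lambda_I\frac{\hat p_{i'}}{\hat p_i},\qquad n_I=\lceil\delta/u_I\rceil,$$

where $J\prec I$ ranges over all strict descendants of $I$ in the tree. Thus $n_Iu_I\ge\delta$ and $(n_I-1)u_I<\delta$.

At depth $0$ we have $u_I\ge a/4\ge\delta$. At positive depth, $u_I$ is the product of the numbers $n_Ju_J$ over the immediate sub-blocks. So in all cases $u_I\ge\delta^\ell$ and $n_I\le\delta^{-\ell}$.

A *pass* across a block of depth $0$ is a trial. A pass across a block of positive depth crosses its sub-blocks in order. For each sub-block $J$, it repeats passes from the current state at most $n_J$ times and moves on at the first success. It fails if all these passes fail.

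One current state is kept for each depth $1,\dots,s$. A pass across the whole interval therefore uses $s$ cells and at most $(\ell\delta^{-\ell})^s$ trials. Let $q$ be its probability of success, and let $\Lambda$ be the value of $\Lambda_I$ for the whole interval.

If one pass across $I$ from $x$ succeeds with probability $v(x)$, repetition multiplies the kernel of a successful pass by

$$\sum_{t=0}^{n_I-1}(1-v(x))^t\ \in\ \big[\,n_I\big(1-(n_I-1)v(x)\big)_+,\ n_I\,\big].$$

Induction on the depth first gives $v(x)\le\Lambda_Ih_{i,i'}(x)$ and $q\le\Lambda p_j$. Write $X_i$ for the entrance state at level $i$ of an ordinary trajectory. A second induction gives

$$q\ge\Lambda p_j\,\mathbb E\Big[\prod_I\big(1-(n_I-1)\Lambda_Ih_{i,i'}(X_i)\big)_+\ \Big|\ L_j\Big],$$

where the product is over the blocks of depth less than $s$, of which there are at most $s(M+1)$.

By the Cauchy–Schwarz inequality and the definition of $\kappa$,

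$$\mathbb E[h_{i,i'}(X_i)\mid L_j]=\frac{\mu_i(h_{i,i'}h_{i,j})}{p_j/p_i}\le\bar\kappa\,\frac{p_{i'}}{p_i}\le4\bar\kappa\,\frac{\hat p_{i'}}{\hat p_i}.$$

Using $\prod(1-x_I)_+\ge1-\sum x_I$ for $x_I\ge0$, we conclude that

$$1\ge\frac q{\Lambda p_j}\ge1-4\bar\kappa\delta s(M+1)\ge\frac78 .$$

Moreover, $\Lambda\hat p_j\ge\delta^\ell$, so $q\ge7a\delta^\ell/16$.

By Chebyshev's inequality, $O(M\delta^{-\ell}/a)$ independent passes estimate $q$ within $q/8$, except with probability $1/(4(M+1))$. Dividing by $\Lambda$ gives an estimate of $p_j$ within $p_j/4$, which replaces the provisional value.

All $M+1$ steps succeed with probability at least $3/4$. On that event the cost is at most $\exp(csM^{1/s}\log(M\bar\kappa))$. We stop the algorithm if an estimate is zero or if it is about to exceed this cost. ∎
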